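\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Var}{Var}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ee}{\mathrm e}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newtheorem{detector}{\textbf{Detector}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}

\title{\LARGE\bf Secure Localization in a Platoon When the Number\\ of Attacked GPS Receivers Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much accuracy a vehicle platoon loses by not knowing how many of its GPS receivers are attacked. The relative measurements are secure, the noise is independent and sub-Gaussian, and all measurements are shared without delay. Fewer than half of the receivers are attacked, and errors are measured at a given time with a prescribed confidence. First, we show that an oracle Kalman filter, which discards the $b$ attacked receivers, has a worst-case steady-state position standard deviation $\sigma(b)$ of order $b^{1/4}$. Then, we design an observer and a detector that use quadratically many Kalman filters and do not know $b$. Their position error is at most $\sigma(b)\sqrt{2\log\log b}+O(b^{1/4})$ and their speed error is $O(1)$, uniformly in the platoon length. Moreover, the position bound is sharp for Gaussian noise and confidence above one half. Every estimator with bounded attack-free error can be forced to an error of $\sigma(b)\sqrt{2\log\log b}-O(b^{1/4})$, for all $b$ outside a set of vanishing logarithmic density. The iterated logarithm disappears when $b$ is known.
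\end{abstract}

\section{Introduction}
A vehicle whose GPS receiver is spoofed can recover its position from the receiver of another vehicle and the radar measurements between the two. This redundancy is used by He, Hashemi, and Johansson \cite{source} to secure a platoon against one attacked receiver. Their design is extended in \cite{followup} to a known bound $b$ on the number of attacked receivers. It is remarked there that dropping the knowledge of $b$ would worsen the performance, but the loss is not quantified. A designer who guesses $b$ too low has no guarantee, while one who guesses too high relies on distant receivers and accumulates radar noise.

The number of sensor attacks that a linear system can tolerate is characterized in \cite{fawzi}, and medians of observers are used in \cite{jeon}. For Gaussian noise, a causal attacker, and known $b$, the worst-case oracle error is attained in \cite{mishra} by a search over sensor subsets. That guarantee concerns the average over a long window, whereas a vehicle also needs its position at a particular instant. Without attacks, the error of static estimation from relative measurements is related to effective resistance in \cite{barooah}. On a chain, its variance is linear in the distance to the reference. Scaling laws for controlled formations are derived by spatial diagonalization in \cite{bamieh}.

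In robust statistics, an unknown corruption level is commonly handled by Lepski's method \cite{lepski,lecue,dalalyan}. A general reduction in \cite{jain} loses only a factor of two, provided that the estimators tuned to all levels above the true one are accurate simultaneously. An adaptation cost for confidence intervals is established in \cite{luo}. Iterated-logarithm costs are classical in sequential and adaptive testing \cite{farrell,spokoiny}.

We consider the platoon of \cite{source} with random noise and shared measurements, and determine the cost of not knowing $b$. To our knowledge, neither this cost nor the oracle rate below has been obtained before. The contributions are as follows.
\begin{enumerate}
\item We show that the steady-state oracle error $\sigma(b)$ is of order $b^{1/4}$, with exact asymptotic constants for end vehicles and interior vehicles.
\item For $N$ vehicles, we design an algorithm with $N(N+1)/2$ Kalman filters that does not use $b$. For every $b<N/2$, at any given time and confidence, its position error is at most $\sigma(b)\sqrt{2\log\log b}+O(b^{1/4})$ and its speed error is $O(1)$. The attacker may know all past and future noise.
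\item For Gaussian noise and confidence above one half, we prove a matching position lower bound for all estimators with bounded attack-free error. It holds for all $b$ outside a set of vanishing logarithmic density and uses only deterministic attacks.
\end{enumerate}
The algorithm adapts Lepski's selection rule to medians over disjoint groups, as is done for independent samples in \cite{lecue}. The lower bound ends with a likelihood-ratio argument familiar from multiscale testing \cite{duembgen}.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:design} gives the algorithm. Section~\ref{sec:performance} contains the main results, Section~\ref{sec:example} an example, and Section~\ref{sec:conclusion} the conclusion. The longer proofs are in the Appendix.

\subsection{Notations}
The Euclidean norm is $\norm{\cdot}$, the standard normal distribution function is $\Phi$, and the Riemann zeta function is $\zeta$. The projection onto $[-c,c]$ is $\sat_c$. The median of an even number of values is the mean of the middle two. Logarithms are natural. For $x\ge1$, let
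\[
\ell(x)=\sqrt{2\log(1+\log x)}.
\]
Thus $\ell(1)=0$ and $\ell(b+1)=\sqrt{2\log\log b}+o(1)$. Unless stated otherwise, constants depend only on the parameters $T,q,\epsilon,\mu$ below. The constant $C$ may change from line to line.

\section{Problem Formulation}\label{sec:problem}
\subsection{System model}
Let $\cV=\{1,\dots,N\}$, $N\ge3$. Vehicle $j$ has state $x_j=[s_j,v_j]^T$, consisting of position and speed. As in \cite{source}, for $t\ge0$,
\begin{align}
x_j(t+1)&=Ax_j(t)+[0,Tu_j(t)]^T+n_j(t),\label{eq:dyn}\\
y_{j,j}(t)&=x_j(t)+a_j(t)+d_{j,j}(t),\\
y_{j-1,j}(t)&=x_j(t)-x_{j-1}(t)+d_{j-1,j}(t),
\end{align}
where $A=\left(\begin{smallmatrix}1&T\\0&1\end{smallmatrix}\right)$ and $T>0$. Here $y_{j,j}$ is the GPS reading, $a_j$ is the attack, and $y_{j-1,j}$, $j\ge2$, is the secure relative measurement.

A random vector $\xi$ is sub-Gaussian with parameter $c$ if $\E\ee^{\theta^T\xi}\le\ee^{c^2\norm{\theta}^2/2}$ for all $\theta$.

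\begin{assumption}\label{ass:noise}
The vectors $x_j(0)-\bar x_j(0)$, $n_j(t)$, $d_{j,j}(t)$, and $d_{j-1,j}(t)$ are mutually independent and sub-Gaussian with positive parameters $q$, $\epsilon$, $\mu$, and $\mu$, respectively. These parameters and $\bar x_j(0)$ are known.
\end{assumption}

By Hoeffding's lemma, this covers all independent zero-mean noise obeying the norm bounds of \cite{source}. In the \emph{Gaussian case}, each vector with parameter $c$ is normal with covariance $c^2I_2$.

\subsection{Attack model}
An attack has \emph{size} $b$ if $\cA=\{j:a_j\not\equiv0\}$ has at most $b$ elements.

\begin{assumption}\label{ass:attack}
The attack has size $b$ for an unknown integer $0\le b<N/2$. The set $\cA$ and the signals $a_j$ may depend on the entire noise realization.
\end{assumption}

\subsection{Communication of vehicles}
Every measurement reaches every vehicle securely within its sampling period. This is more communication than in \cite{source}, and our lower bounds also apply with less. Inputs and estimates at time $t$ are known measurable functions of the measurements up to time $t$.

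Fix a vehicle $i$ and a time $t$, which we mostly omit from the notation. For nonempty $S\subseteq\cV$, consider the Kalman filter for the attack-free Gaussian case that uses the inputs, all relative measurements, and the receivers in $S$. Let $[\hat s_S,\hat v_S]^T$ be its estimate of $x_i(t)$, and $V(S)$ its nominal position variance. The worst-case \emph{oracle error} $\sigma(b)$ is defined by
\[
\sigma(b)^2=\max_{|\cA|\le b}V(\cV\setminus\cA),\qquad 0\le b<N.
\]

\textbf{Problem:} Given $\delta\in(0,1)$, find how slowly $\phi(b)$ can grow if a single estimator is to satisfy
\[
\PP\big(|\hat s_i(t)-s_i(t)|>\phi(b)\big)\le\delta
\]
for every $b<N/2$ and every attack of size $b$.

\section{Design of Observer, Detector, and Controller}\label{sec:design}
\subsection{Observer design}
For $1\le r\le n\le N$, run the filter of the residue class
\[
S_{n,r}=\{j\in\cV:j\equiv r\!\!\pmod n\}.
\]
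We abbreviate the subscript $S_{n,r}$ to $n,r$. These filters serve all vehicles. For each $n$, an attack of size $b$ touches at most $b$ of the $n$ classes, and we call the others \emph{clean}. The candidate estimate for attack size $m<N/2$ is
\begin{equation}\label{eq:candidate}
\tilde s_m=\med\{\hat s_{2m+1,r}:1\le r\le2m+1\}.
\end{equation}
In particular, $\tilde s_0=\hat s_{\cV}$ is the ordinary Kalman estimate.

Let $\tau_n^2=\max_rV(S_{n,r})$, which the filters compute. The first lemma compares the classes with the oracle.

\begin{lemma}\label{lem:variance}
There is a constant $c_0$ such that, for $0\le b<n\le N$,
\begin{gather*}
\tau_n^2\le c_0\sqrt n,\qquad \sigma(b)\le\tau_{b+1},\\
\tau_n^2\le\sigma(b)^2+c_0\sqrt{n-b}.
\end{gather*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:variance}.\end{proof}

Let $e_S$ and $e_S^v$ be the position and speed errors of filter $S$ in the absence of attacks. They depend only on the noise, and they equal its actual errors whenever $S\cap\cA=\emptyset$.

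\begin{lemma}\label{lem:event}
Under Assumption~\ref{ass:noise}, there is a constant $c_1\ge\sqrt{c_0}$ with the following property. Let
\begin{equation}\label{eq:beta}
\beta=c_1\sqrt{\log(\ee/\delta)}
\end{equation}
and $0\le b<N/2$. With probability at least $1-\delta$, for all $n,r$,
\begin{gather}
|e_{n,r}|\le\tau_n\,\ell\Big(\frac{\bar n}{2b+1}\Big)+\beta\bar n^{1/4},\label{eq:event}\\
|e^v_{N,r}|\le\beta,\qquad |e^v_{\cV}|\le\beta,\label{eq:eventv}
\end{gather}
where $\bar n=\max\{n,2b+1\}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:event}.\end{proof}

For the speed, we saturate the Kalman estimate around the median $\tilde v=\med\{\hat v_{N,r}:1\le r\le N\}$:
\begin{equation}\label{eq:speed}
\hat v_i(t)=\tilde v+\sat_{2\beta}(\hat v_{\cV}-\tilde v).
\end{equation}

\subsection{Detector design}
The detector selects the smallest attack size that explains the disagreement among the filters.

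\begin{detector}\label{det}
Accept an integer $0\le m<N/2$ if, for every $n$ with $2m+1\le n\le N$, at most $m$ residues $r$ satisfy
\begin{equation}\label{eq:test}
|\hat s_{n,r}-\tilde s_m|>\tau_n\,\ell\Big(\frac{n}{2m+1}\Big)+2\beta n^{1/4}.
\end{equation}
Let $\hat b$ be the least accepted integer, or $\lfloor(N-1)/2\rfloor$ if none is accepted.
\end{detector}

\subsection{Controller design}
The estimation results hold for any control law. If vehicle $i$ is actuated and has a known reference position $s_i^*(t)$, one may use the deadbeat law
\begin{equation}\label{eq:control}
u_i(t)=T^{-2}\big(s_i^*(t+2)-\hat s_i(t)-2T\hat v_i(t)\big).
\end{equation}

\begin{algorithm}
\caption{Secure localization of vehicle $i$ at time $t$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameter:} $\beta$ from \eqref{eq:beta}.
\STATE \textbf{Filtering:} Update all filters $S_{n,r}$ and form \eqref{eq:candidate}.
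\STATE \textbf{Detection:} Obtain $\hat b$ from Detector~\ref{det}.
\STATE \textbf{Output:} $\hat s_i(t)=\tilde s_{\hat b}$, and $\hat v_i(t)$ from \eqref{eq:speed}.
\end{algorithmic}
\end{algorithm}

\section{Algorithm Performance}\label{sec:performance}
We first determine the oracle error in steady state.

\begin{theorem}\label{thm:oracle}
The limit $\sigma_\infty(b)=\lim_{t\to\infty}\sigma(b)$ exists. Define $\kappa>0$ by
\[
\kappa^2=\frac{(8-2\sqrt2)\,\zeta(3/2)}{\pi^{3/2}}\sqrt{T\epsilon\mu^3}.
\]
As $b\to\infty$, uniformly in $N>b$ and $i\in\cV$,
\[
2^{-3/4}-o(1)\le\frac{\sigma_\infty(b)}{\kappa b^{1/4}}\le1+o(1).
\]
The ratio tends to $1$ for $i\in\{1,N\}$, and to $2^{-3/4}$ for $b<i\le N-b$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:oracle}.\end{proof}

If $b$ is known, this order is attained without knowing which receivers are attacked.

\begin{proposition}\label{prop:known}
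Under Assumptions~\ref{ass:noise}--\ref{ass:attack}, $|\tilde s_b-s_i(t)|\le\beta(2b+1)^{1/4}$ with probability at least $1-\delta$. In the Gaussian case, some attack of size $b$ forces $\PP(|\hat s-s_i(t)|\le z\sigma(b))\le2\Phi(z)-1$ for every estimator $\hat s$ and every $z\ge0$.
\end{proposition}
\begin{proof}
The clean classes modulo $2b+1$ form a majority, so $\tilde s_b$ lies in the range of their estimates. Now use \eqref{eq:event}. For the second claim, follow \cite{mishra} and set to zero the readings in a set attaining $\sigma(b)$. Given the data, $s_i(t)$ is then normal with variance $\sigma(b)^2$.
\end{proof}

The next theorem removes the knowledge of $b$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:noise}--\ref{ass:attack}, for every $N,i,t$, Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
\begin{gather*}
|\hat s_i(t)-s_i(t)|\le\sigma(b)\ell(b+1)+5\beta(2b+1)^{1/4},\\
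|\hat v_i(t)-v_i(t)|\le3\beta,\qquad \hat b\le b.
\end{gather*}
If $b=0$, its output on the same event is the ordinary Kalman estimate.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The factor $\ell(b+1)$ is unavoidable. Informally, noise produces independent apparent displacements at about $\log b$ length scales below $b$. An estimator that is accurate without attacks must tolerate the largest of them, and an attacker can imitate it.

\begin{theorem}\label{thm:lower}
Consider the Gaussian case, with $\delta\in(0,1/2)$ and $\phi_0>0$. There is $c_2>0$, depending only on $T,q,\epsilon,\mu,\delta,\phi_0$, for which the following holds for all $N,i,t$ and all control laws. Let $\hat s$ be any estimator with $\PP(|\hat s-s_i(t)|>\phi_0)\le\delta$ in the absence of attacks. Call an integer $1\le b<N/2$ \emph{exceptional} if
\[
\PP\big(|\hat s-s_i(t)|>\sigma(b)\ell(b+1)-c_2b^{1/4}\big)\le\delta
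\]
under every deterministic attack of size $b$. Then, for all $B\ge3$,
\begin{equation}\label{eq:density}
\frac1{\log B}\sum_{\substack{b\le B\\ b\ \mathrm{exceptional}}}\frac1b\le\frac{c_2}{\log\log B}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For large $N$, \eqref{eq:density} leaves a nonexceptional $b\in[\sqrt N,N/2)$. Hence, in the Gaussian case with $\delta<1/2$, the three theorems answer the problem as follows. The bound
\[
\phi(b)=\gamma\,\sigma(b)\ell(b+1)+O\big((b+1)^{1/4}\big)
\]
is achievable uniformly in $N,i,t$ if and only if $\gamma\ge1$. The same law governs position tracking.

\begin{corollary}
Under Assumptions~\ref{ass:noise}--\ref{ass:attack} and with unconstrained inputs, Algorithm~\ref{alg} and \eqref{eq:control} give
\[
|s_i(t+2)-s_i^*(t+2)|\le\sigma(b)\ell(b+1)+C\beta(b+1)^{1/4}
\]
with probability at least $1-2\delta$. For every control law, Theorem~\ref{thm:lower} holds with $s_i^*(t)$ in place of $\hat s$.
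\end{corollary}
\begin{proof}
By \eqref{eq:dyn}, the tracking error is $s_i(t)-\hat s_i(t)+2T(v_i(t)-\hat v_i(t))$ plus a sub-Gaussian term with parameter $\epsilon\sqrt{2+T^2}$. Apply Theorem~\ref{thm:upper}. For the second claim, $s_i^*(t)$ is itself an estimator of $s_i(t)$.
\end{proof}

\section{Numerical Example}\label{sec:example}
We evaluate the formulas at the noise level of the simulation in \cite{source}; no new simulation is reported. Let $T=1$, and let the noise coordinates be independent and uniform on $[-0.1,0.1]$. They are sub-Gaussian with $\epsilon=\mu=0.1/\sqrt3$, so $\kappa\approx0.090$.

Suppose the leader reconstructs its position from the current reading of receiver $b+1$ and $b$ relative measurements. The table gives the worst-case error $0.1(b+1)$ and the standard deviation $\mu\sqrt{b+1}$ of this reconstruction. It also gives the leading term of the oracle error and the adaptation factor.
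\begin{center}
\begin{tabular}{r|cccc}
$b$&$0.1(b+1)$&$\mu\sqrt{b+1}$&$\kappa b^{1/4}$&$\ell(b+1)$\\\hline
16&1.7&0.24&0.18&1.64\\
81&8.2&0.52&0.27&1.84\\
256&25.7&0.93&0.36&1.94
\end{tabular}
\end{center}
We have not optimized $c_1$ and $c_2$, and at these sizes the remainder terms dominate the bounds of Theorems~\ref{thm:upper}--\ref{thm:lower}.

\section{Conclusion}\label{sec:conclusion}
With Gaussian noise and shared measurements, $b$ attacked receivers cause a steady-state position error of order $b^{1/4}$ when $b$ is known. When it is unknown, the optimal factor over the oracle is asymptotically $\sqrt{2\log\log b}$, in the sense of Theorems~\ref{thm:upper}--\ref{thm:lower}. The speed can be estimated with an error independent of $b$. Communication delays and lower bounds for non-Gaussian noise are not treated here.

\appendix
The response to the inputs and to $\bar x_j(0)$ can be subtracted from the states and measurements. By induction on time, the original and reduced measurement records determine each other. We therefore take $u_j=0$ and $\bar x_j(0)=0$.

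Stack the noise vectors up to time $t$, including the initial states, in a vector $\omega$, after dividing each by its parameter. States, attack-free measurements, and filter errors are linear forms in $\omega$, which we identify with their coefficient vectors. Then $V(S)=\norm{e_S}^2$, and every linear form $e$ satisfies
\begin{equation}\label{eq:tail}
\PP(|e(\omega)|>z\norm e)\le2\ee^{-z^2/2},\qquad z\ge0.
\end{equation}
Norms can be computed in the Gaussian case, where conditional means are orthogonal projections. In particular, for nested information, the squared distance between two errors equals the difference of their variances.

\subsection{Derivation of the variance formulas}
Let $K\succ0$ be the prior covariance of one trajectory $(x_j(0),\dots,x_j(t))$. For filter $S$, the posterior precision of all trajectories is
\[
I\otimes K^{-1}+\mu^{-2}H\otimes I,
\]
where $H$ is the path Laplacian plus the diagonal indicator matrix of $S$. Take an orthonormal eigenbasis of $\mu^2K^{-1}$. For each eigenvector, place at its eigenvalue a mass equal to $\mu^2$ times the square of its $s_j(t)$-coordinate. This defines a measure $\nu$ on $(0,\infty)$ of total mass $\mu^2$, and
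\begin{equation}\label{eq:resistance}
V(S)=\int[(H+gI)^{-1}]_{ii}\,d\nu(g).
\end{equation}
The integrand is the resistance from vertex $i$ to ground in a ladder network. Each link has conductance $1$, each vertex has a shunt of conductance $g$ to ground, and each vertex in $S$ has an additional unit shunt. We use Rayleigh's principle: increasing conductances cannot increase this resistance.

Define $\rho_0=0$ and
\[
\rho_{k+1}=\Big(g+\frac1{1+\rho_k}\Big)^{-1},\qquad w_k=\int\rho_k\,d\nu(g).
\]
Thus $\rho_k$ is the resistance at the end of a ladder that is grounded at distance $k$ and has no additional shunts. The recursion is increasing and $1$-Lipschitz. Hence $\Delta_k=w_{k+1}-w_k$ is nonnegative and nonincreasing, and
\begin{equation}\label{eq:concave}
\Delta_k\le w_1\le\mu^2,\qquad w_{k+h}-w_k\le w_h.
\end{equation}
Put $\Delta_\infty=0$.

Let $k(S)$ and $k'(S)$ be the distances from $i$ to the nearest $j\in S$ with $j\le i$ and $j\ge i$, respectively. A distance is $\infty$ if there is no such $j$. For $k\in\{0,\dots,i-1,\infty\}$ and $k'\in\{0,\dots,N-i,\infty\}$, let
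\[
J_{k,k'}=\{j\in\cV:i-k<j<i+k'\}.
\]
Let $U_{k,k'}$ be the error of the conditional mean of $s_i(t)$, given all relative measurements and the trajectories and attack-free GPS readings outside $J_{k,k'}$. Put $W(k,k')=\norm{U_{k,k'}}^2$, which is zero if $k=0$ or $k'=0$. Conditioning on trajectories takes a principal submatrix of the precision. So $W$ is also given by \eqref{eq:resistance}, with the vertices outside $J_{k,k'}$ grounded.

\begin{lemma}\label{lem:ladder}
For finite $k\le k_1$,
\begin{equation}\label{eq:move}
0\le W(k_1,k')-W(k,k')\le w_{k_1}-w_k,
\end{equation}
and likewise in the second argument. For $k=k(S)$ and $k'=k'(S)$,
\begin{gather}
0\le V(S)-W(k,k')\le\Delta_k+\Delta_{k'},\label{eq:screen}\\
V(S)\le w_{\min\{k,k'\}+1}.\label{eq:nearest}
\end{gather}
\end{lemma}
\begin{proof}
The shunt at $i$ together with the part ahead of $i$ is in parallel with the part behind $i$. A parallel resistance is nondecreasing and $1$-Lipschitz in either resistance, and is at most either one. If vertex $i-k$ is grounded, the first resistance is $\rho_k$. Integration gives \eqref{eq:move}.

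If $i-k$ is the nearest member of $S$ ahead, Rayleigh's principle puts the first resistance in $[\rho_k,\rho_{k+1}]$. The total is then at most $\rho_{k+1}$, and grounding $i-k$ lowers it by at most $\rho_{k+1}-\rho_k$. Applying this to each side with finite distance gives \eqref{eq:screen} and \eqref{eq:nearest}. If $i\in S$, both follow from $V(S)\le w_1$.
\end{proof}

All of the above also holds for the speed coordinate, which we mark by a superscript $v$.

\begin{lemma}\label{lem:rate}
Uniformly in $t$, $w_k\le C\sqrt k$ and $w_k^v\le C$. Moreover, $\lim_{k\to\infty}\lim_{t\to\infty}w_k/\sqrt k=\kappa^2$.
\end{lemma}
\begin{proof}
The function $p_t(\lambda)=\int(\lambda+g)^{-1}d\nu(g)$ is the Kalman position variance of one vehicle observed with noise covariance $\mu^2\lambda^{-1}I_2$. We first show that
\begin{equation}\label{eq:p}
p_t(\lambda)\le C\lambda^{-3/4},\qquad p_t^v(\lambda)\le C\lambda^{-1/4}
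\end{equation}
for $0<\lambda\le4$. Let $h=\lceil\lambda^{-1/4}\rceil$. If $t<2h$, the prior variances are $O(h^3)$ and $O(h)$, which suffices.

Otherwise, for $0\le j<2h$, the difference between $s(t-j)$ and $s(t)-jTv(t)$ has variance $O(h^3)$. Let $\bar y_0$ and $\bar y_1$ be the mean position readings over $0\le j<h$ and $h\le j<2h$. Their measurement noise has variance $\mu^2/(\lambda h)\le\mu^2h^3$. Thus $\check v=(\bar y_0-\bar y_1)/(hT)$ and $\check s=\bar y_0+(h-1)T\check v/2$ have mean-square errors $O(h)$ and $O(h^3)$. This proves \eqref{eq:p}.

The full state is observed and the process covariance is positive definite, so the filtered covariance converges to a matrix $P$ \cite{anderson}. With $M=APA^T+\epsilon^2I_2$ and $\theta=\lambda/\mu^2$, we have $P^{-1}=M^{-1}+\theta I_2$, that is, $M-P=\theta MP$. The diagonal entries read
\begin{align*}
\epsilon^2&=\theta(M_{12}P_{12}+M_{22}P_{22}),\\
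2TP_{12}+T^2P_{22}+\epsilon^2&=\theta(M_{11}P_{11}+M_{12}P_{12}).
\end{align*}
By \eqref{eq:p} and $P_{12}^2\le P_{11}P_{22}$, the triple $(\theta^{3/4}P_{11},\theta^{1/2}P_{12},\theta^{1/4}P_{22})$ is bounded as $\theta\to0$. Each limit point $(\alpha_1,\alpha_2,\alpha_3)$ satisfies $\alpha_2^2=\epsilon^2$ and $\alpha_1^2=2T\alpha_2$. Hence
\begin{equation}\label{eq:pinf}
p_\infty(\lambda)\sim\sqrt{2T\epsilon\mu^3}\,\lambda^{-3/4}\qquad(\lambda\to0).
\end{equation}

The grounded path Laplacian of size $k$, with diagonal $(1,2,\dots,2)$, has eigenvalues $4\sin^2\vartheta_m$, where $\vartheta_m=\frac{(2m-1)\pi}{4k+2}$. Its eigenvectors $(\cos((2j-1)\vartheta_m))_{j=1}^k$ have squared norm $(2k+1)/4$. Therefore
\[
w_k=\frac4{2k+1}\sum_{m=1}^k\cos^2\vartheta_m\;p_t(4\sin^2\vartheta_m).
\]
By \eqref{eq:p}, the $m$th term, including the prefactor, is at most $C\sqrt k\,m^{-3/2}$. For the speed it is at most $C(km)^{-1/2}$. Summation gives both bounds. By \eqref{eq:pinf} and dominated convergence, the double limit is
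\[
8\pi^{-3/2}\sqrt{T\epsilon\mu^3}\sum_{m\ge1}(2m-1)^{-3/2}=\kappa^2.
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:variance}}\label{app:variance}
Let $S=S_{n,r}$, $k=k(S)$, and $k'=k'(S)$. At least one distance is finite, the finite ones are below $n$, and $|J_{k,k'}|<n$. By \eqref{eq:nearest}, $\tau_n^2\le w_n\le C\sqrt n$. Any set of at most $b$ receivers misses some class modulo $b+1$, so $\sigma(b)\le\tau_{b+1}$.

Let $h=n-b$, $\tilde k=\max\{k-h,0\}$, and $\tilde k'=\max\{k'-h,0\}$. By \eqref{eq:concave}--\eqref{eq:screen},
\[
V(S)\le W(\tilde k,\tilde k')+4w_h.
\]
If $\tilde k=0$ or $\tilde k'=0$, the first term vanishes. Otherwise $|J_{\tilde k,\tilde k'}|<n-h=b$, so that term is at most $V(\cV\setminus J_{\tilde k,\tilde k'})\le\sigma(b)^2$. Lemma~\ref{lem:rate} completes the proof.

\subsection{Proof of Lemma \ref{lem:event}}\label{app:event}
We use the chaining bound of Lemma~\ref{lem:chain} below. For real $x\ge1$, let $F_x=\{e_{n,r}:n\le\min\{x,N\}\}$. We claim that $F_x$ satisfies its hypothesis with $D=(2+3\mu)x^{1/4}$ and a constant $M$.

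Let $0<\eta\le1$. If $\eta x^{1/4}\le1$, use singleton cells, of which there are at most $x^2\le\eta^{-8}$. Otherwise, label $e_S$ by
\[
\Big(\Big\lfloor\frac{w_{k(S)}}{\eta^2\sqrt x}\Big\rfloor,\ \Big\lfloor\frac{w_{k'(S)}}{\eta^2\sqrt x}\Big\rfloor\Big),
\]
using the symbol $\infty$ for an infinite distance. By Lemma~\ref{lem:rate}, there are at most $C\eta^{-4}$ labels. By \eqref{eq:screen}, $\norm{e_S-U_{k(S),k'(S)}}\le\sqrt2\mu$. Applying \eqref{eq:move} once in each argument, two errors with the same label are within $2\eta x^{1/4}+2\sqrt2\mu\le\eta D$. This proves the claim.

For $j\ge0$, put $x_j=(2b+1)\ee^j$ and $\ell_j=\sqrt{2\log(1+j)}$. Apply Lemma~\ref{lem:chain} to $F_{x_{j+1}}$ with $z=\ell_j+z_0$, where $z_0\ge1$. The total failure probability is at most
\[
Cz_0^{16}\ee^{-z_0^2/2}\sum_{j\ge0}\frac{(1+\ell_j)^{16}\ee^{-\ell_j}}{1+j}.
\]
The series converges, since its terms are $O(j^{-1}(\log j)^{-2})$. Outside the failure event, if $x_j\le\bar n<x_{j+1}$, then
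\begin{align*}
|e_{n,r}|&\le(\ell_j+z_0)\tau_n+Cx_{j+1}^{1/4}\\
&\le\tau_n\ell\big(\bar n/(2b+1)\big)+Cz_0\bar n^{1/4}.
\end{align*}

For the speed, note that $S_{N,r}=\{r\}$. For $1\le k<k_1<i$, Lemma~\ref{lem:ladder} and $\Delta^v_{k_1}\le\Delta^v_k\le w^v_{k_1}-w^v_k$ give
\[
\norm{e^v_{\{i-k\}}-e^v_{\{i-k_1\}}}\le3\sqrt{w^v_{k_1}-w^v_k}.
\]
The same holds behind $i$. Group these errors by side and by $\lfloor w_k^v/\eta^2\rfloor$, and give $e^v_{\{i\}}$ and $e^v_{\cV}$ their own cells. There are at most $C\eta^{-2}$ cells, each of diameter at most $3\eta$. All norms are at most $C$, by \eqref{eq:nearest} and Lemma~\ref{lem:rate}. Lemma~\ref{lem:chain} with $z=z_0$ bounds all these errors by $Cz_0$, except with probability $Cz_0^{16}\ee^{-z_0^2/2}$.

Taking $z_0$ to be a sufficiently large constant multiple of $\sqrt{\log(\ee/\delta)}$ proves the lemma.

\subsection{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}
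By \eqref{eq:resistance}, $V(S)=[p_t(H)]_{ii}$ with $H\succ0$, so the limit exists. Let $b\ge1$ and $h=\lceil b/2\rceil$. We claim that, for every $i$,
\[
w_h/2\le\sigma(b)^2\le w_{b+1}.
\]
The upper bound follows from \eqref{eq:nearest}. For the lower bound, remove the at most $b$ receivers with $|j-i|<h$. Extend the ladder in both directions if necessary, and ground the vertices $i\pm h$. This can only lower the resistance, which becomes $(2/\rho_h-g)^{-1}\ge\rho_h/2$.

For $i=1$, removing receivers $1,\dots,b$ gives $\sigma(b)^2\ge W(\infty,b)=w_b$. The case $i=N$ is symmetric.

Finally, let $b<i\le N-b$ and $|\cV\setminus S|\le b$. If $i\notin S$, both distances are finite and $k+k'\le b+1$. The two branches at $i$ have resistances at most $1+\rho_k$ and $1+\rho_{k'}$. A parallel resistance is at most a quarter of the sum, so concavity of $w$ gives
\[
V(S)\le\tfrac14(2\mu^2+w_k+w_{k'})\le\tfrac12(\mu^2+w_{h+1}).
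\]
The last bound also holds if $i\in S$, since then $V(S)\le w_1$. Lemma~\ref{lem:rate} now yields all claims.

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Work on the event of Lemma~\ref{lem:event}. As in Proposition~\ref{prop:known}, $|\tilde s_b-s_i(t)|\le\beta(2b+1)^{1/4}$. Together with \eqref{eq:event}, this shows that no clean class with $n\ge2b+1$ satisfies \eqref{eq:test} for $m=b$. Hence $b$ is accepted and $\hat b\le b$.

Put $m=\hat b$ and $n=b+m+1$, so that $2m+1\le n\le2b+1$. At most $b$ classes modulo $n$ are attacked, and at most $m$ satisfy \eqref{eq:test}. Some class is therefore clean and does not satisfy \eqref{eq:test}. Comparing with its estimate gives
\[
|\tilde s_m-s_i(t)|\le\tau_n\ell\Big(\frac n{2m+1}\Big)+3\beta(2b+1)^{1/4}.
\]
By Lemma~\ref{lem:variance}, $\tau_n\le\sigma(b)+\sqrt{c_0}(m+1)^{1/4}$. Also $n/(2m+1)\le b+1$ and $\ell(x)\le2x^{1/4}$. Thus
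\[
\tau_n\ell\Big(\frac n{2m+1}\Big)\le\sigma(b)\ell(b+1)+2\sqrt{c_0}\,n^{1/4}.
\]
Since $\beta\ge\sqrt{c_0}$, the position bound follows.

The clean singletons form a strict majority, so $|\tilde v-v_i(t)|\le\beta$ by \eqref{eq:eventv}. The speed bound follows from \eqref{eq:speed}. If $b=0$, then $\hat b=0$ and $|\hat v_{\cV}-\tilde v|\le2\beta$, so the output is $[\hat s_{\cV},\hat v_{\cV}]^T$.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Fix $z>0$ with $(1-\delta)\Phi(z)>\delta$, and take
\[
c_2>2\sqrt{c_0}(1+z)+1+\phi_0.
\]
Increasing $c_2$ shrinks the exceptional set. It therefore suffices to prove \eqref{eq:density} with some constant on the right, for $B$ above a threshold depending only on the listed parameters.

\emph{Step 1: Separated attack sizes.}
Let $L=\log B$ and $b_0=1$. Let $b_k$ be the least exceptional integer in $[Lb_{k-1},B]$, for as long as one exists, say for $k=1,\dots,n$. Then $n\le L$. The intervals $[b_k,Lb_k)$, $0\le k\le n$, cover the exceptional integers up to $B$. Hence the sum in \eqref{eq:density} is at most $(n+1)(1+\log L)$, and it suffices to show $n<L/(\log L)^2$.

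Suppose otherwise, and put $\Lambda=\sqrt{2\log n}-z$. For large $B$,
\begin{equation}\label{eq:Lambda}
\ell(B+1)-1-z\le\Lambda\le\sqrt{2\log L}.
\end{equation}

\emph{Step 2: Orthogonal directions.}
Let $\cA_0=\emptyset$, and let $\cA_k$ be the union of $\cA_{k-1}$ and a set attaining $\sigma(b_k-b_{k-1})$. Then $|\cA_k|\le b_k$. Put $V_k=V(\cV\setminus\cA_k)$. Lemma~\ref{lem:variance} gives
\begin{gather*}
\sigma(b_k)^2\le\tau_{b_k+1}^2\le V_k+c_0\sqrt{b_{k-1}+1},\\
V_{k-1}\le\sigma(b_{k-1})^2\le c_0\sqrt{b_{k-1}+1}.
\end{gather*}
Since $b_{k-1}+1\le2b_k/L$,
\[
D_k:=\sqrt{V_k-V_{k-1}}\ge\sigma(b_k)-2\sqrt{c_0}(b_k/L)^{1/4}.
\]
Let $\phi_k=\sigma(b_k)\ell(b_k+1)-c_2b_k^{1/4}$ for $k\ge1$. It is nonnegative because $b_k$ is exceptional. By \eqref{eq:Lambda} and $\sigma(b_k)\le2\sqrt{c_0}b_k^{1/4}$, for large $B$,
\begin{align}
\Lambda D_k&\ge\sigma(b_k)\big(\ell(b_k+1)-1-z\big)-b_k^{1/4}\nonumber\\
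&>\phi_k+\phi_0.\label{eq:gap}
\end{align}
In particular, $D_k>0$.

Let $\mathcal H_k$ be the span of the coefficient vectors of the measurements used by filter $\cV\setminus\cA_k$, and let $\Pi_k$ be the orthogonal projection onto it. These spaces decrease with $k$. If $s$ is the coefficient vector of $s_i(t)$, then $V_k=\norm{s-\Pi_ks}^2$. Consequently, the vectors
\[
f_k=(\Pi_{k-1}-\Pi_k)s/D_k,\qquad 1\le k\le n,
\]
are orthonormal, with $f_k\perp\mathcal H_k$ and $s^Tf_k=D_k$.

\emph{Step 3: The attacks.}
Replacing $\omega$ by $\omega+\Lambda f_k$ changes no relative measurement and no GPS reading outside $\cA_k$. Define attack $k$ to be the resulting change of the readings in $\cA_k$ up to time $t$, and zero afterwards. It is deterministic and has size $b_k$. The record under noise $\omega$ and attack $k$ equals the attack-free record under noise $\omega+\Lambda f_k$. The true positions in these two situations differ by $\Lambda D_k$.

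Let $G$ be the set of $\omega$ for which the attack-free error is at most $\phi_0$, so that $\PP(G)\ge1-\delta$. If $\omega+\Lambda f_k\in G$, then \eqref{eq:gap} shows that the error under attack $k$ exceeds $\phi_k$. As $b_k$ is exceptional,
\begin{equation}\label{eq:shift}
\delta\ge\PP(\omega+\Lambda f_k\in G)=\E\big[\mathbf 1_G\,\ee^{\Lambda Z_k-\Lambda^2/2}\big],
\end{equation}
where the $Z_k=f_k^T\omega$ are independent standard normal variables.

\emph{Step 4: Averaging.}
Let
\[
Y=\frac1n\sum_{k=1}^n\ee^{\Lambda Z_k-\Lambda^2/2}\,\mathbf 1_{\{Z_k\le\Lambda+z\}}.
\]
Then $\E Y=\Phi(z)$. Using $n=\ee^{(\Lambda+z)^2/2}$ and $\Phi(-x)\le x^{-1}\ee^{-x^2/2}$ for $x>0$, we obtain, for large $B$,
\[
\Var Y\le\frac{\ee^{\Lambda^2}\Phi(z-\Lambda)}n\le\frac{\ee^{-z^2}}{\Lambda-z}.
\]
Averaging \eqref{eq:shift} over $k$ gives
\[
\delta\ge\E[\mathbf 1_GY]\ge(1-\delta)\Phi(z)-(\Lambda-z)^{-1/2}.
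\]
By \eqref{eq:Lambda}, this contradicts the choice of $z$ for large $B$.

\subsection{Useful lemma}
The following is a form of Dudley's chaining argument \cite{dudley}.

\begin{lemma}\label{lem:chain}
Let $F$ be a finite set of linear forms in $\omega$, and let $D>0$ and $M\ge1$. Suppose that, for every $\eta\in(0,1]$, $F$ splits into at most $M\eta^{-8}$ cells of diameter at most $\eta D$. Then, for $z\ge1$,
\[
|e(\omega)|\le z\norm e+10D\quad\text{for all }e\in F,
\]
except with probability $CM^2z^{16}\ee^{-z^2/2}$, where $C$ is absolute.
\end{lemma}
\begin{proof}
For $j\ge0$, take the partition with $\eta=2^{-j}/z$, and let $\pi_je$ be a fixed representative of the cell of $e$. For large $j$, $\pi_je=e$. By \eqref{eq:tail}, all $e\in F$ satisfy
\[
|(\pi_0e)(\omega)|\le z\norm{\pi_0e}\le z\norm e+D,
\]
except with probability $2Mz^8\ee^{-z^2/2}$.

For $j\ge1$, there are at most $M^2z^{16}2^{16j}$ differences $\pi_je-\pi_{j-1}e$, each of norm at most $3\cdot2^{-j}D/z$. The probability that one of them exceeds $z+j$ times its norm in absolute value is at most
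\[
2M^2z^{16}2^{16j}\ee^{-z^2/2-j^2/2}.
\]
These probabilities sum to the stated bound. Outside these events, the differences contribute at most $3D\sum_{j\ge1}2^{-j}(1+j)=9D$.
\end{proof}

\end{document}
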